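# Minimax regret against an adversarial experiment: strict decrease at every number of binary signals and the value for symmetric exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V_n$ be the minimax regret, under quadratic loss and a uniform prior on a binary state, of a decision-maker who sees $n$ symmetric binary signals whose precision is chosen by Nature. Che, Li and Luo observed numerically that $V_n$ falls with $n$, and certified brackets have confirmed this for $n\le8$. Taking those eight values as known, we prove for every $n\ge1$ that
$$10^{-4}n^{-2}\le V_n-V_{n+1}\le0.06\,n^{-2},\qquad 0.003/n\le V_n-V_\infty\le0.05/n,$$
where $V_\infty$ is the value of the Gaussian limit game. The proof rests on an exact two-variable formula for the value. The formula holds in every exponential family generated by a nondegenerate symmetric law with an everywhere finite moment generating function. For $n$ i.i.d. signals from any such family, we expand the value to all orders in $1/n$. The first coefficient is a negative multiple of the excess kurtosis. Thus, for signals of positive excess kurtosis, each additional observation eventually *raises* the minimax regret.

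## 1. Introduction

**The objects.** A binary state has the uniform prior. A decision-maker (DM) observes $n$ conditionally independent binary signals, each equal to the state with an unknown probability $p\in[\frac12,1]$. She fixes beforehand a belief for every sample. Her regret is the mean squared distance between that belief and the posterior of an oracle who knows $p$. The minimax regret is $V_n$. We write $V_\infty$ for the value of the same game with one Gaussian observation of unknown signal strength.

**Earlier work, and where it stops.** The game is due to Che, Li and Luo [1]. They solve it for $n\le2$. They show that Nature mixes the uninformative experiment with one other at $n=3$ and in the Gaussian game, and they conjecture this form for larger $n$. They also prove that equilibria converge to the Gaussian one. Their numerics, which assume the conjecture, show a value decreasing over $3\le n\le18$.

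The main theorem of [2] encloses $V_3,\dots,V_8$ in intervals of width at most $2.1\cdot10^{-11}$, which gives $V_3>\dots>V_8$. It uses a separate computer certificate for each $n$, and it leaves $n\ge9$ open.

Monotonicity is not a consequence of the DM's freedom to discard a signal, because the oracle gains from that signal too. The known decrements also oscillate with the parity of $n$: $V_4-V_5$ is less than a quarter of $V_5-V_6$.

**What is proved here.**

(i) *Brackets and strict decrease for every $n$* (Theorem 5.2). For binary signals and all $n\ge1$,
$$10^{-4}n^{-2}\le V_n-V_{n+1}\le0.06\,n^{-2},\qquad V_\infty+0.003/n\le V_n\le V_\infty+0.05/n .$$

(ii) *The value in a symmetric exponential family* (Theorem 3.1). Let the experiments be the exponential tilts of a nondegenerate symmetric law with an everywhere finite moment generating function. Then the value is the supremum of an explicit function of two variables. Under any finite cap on the signal strength, Nature's optimal mixture has exactly two atoms.

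(iii) *Expansion to all orders* (Theorem 6.1). For $n$ i.i.d. signals from such a family, the value has an asymptotic expansion in $1/n$. It begins $V_\infty-k_4c_*/n$, where $k_4$ is the excess kurtosis of the base law and $c_*>0$ is an explicit universal constant. The value is eventually strictly decreasing if $k_4<0$ and eventually strictly increasing if $k_4>0$.

**What is, and is not, new.** The two-point ansatz and the observed decrease come from [1]. The values for $n\le8$ come from [1, 2] and are inputs to (i). The contributions here are (i) beyond that range, the distribution-free statement (ii), and (iii). The binary case of (ii) is used as a tool for (i).

Lower bounds from two-point mixtures appear in [2, Lemma 2.4]. Verifying a candidate prior through the shape of the risk curve is a classical device; see Casella and Strawderman [3] and the Gaussian argument in [1]. Expansions for expectations of smooth functions, valid also on lattices, go back to Hipp [5] and Götze and Hipp [6]. We prove the simple case that we need.

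**Method.** A pointwise third-order differential inequality limits the number of zeros of the regret curve, and this gives (ii). The resulting formula is a Fourier integral of $\cos^n(ht)$ against a kernel that is positive in the relevant range. If the mean likelihood factor $\cosh^nh$ is held fixed, the central lobe of $\cos^n(ht)$ increases pointwise with $n$. The other lobes carry the parity effect, and from $n=8$ on they are too small to reverse the comparison.

## 2. Preliminaries

### 2.1. The game

Let $S$ be a symmetric real random variable, not almost surely zero, with $M(h)=\mathbb E\cosh(hS)<\infty$ for all $h$. The symbol $\mathbb E$ always refers to this base law.

The state is $X=\pm1$, uniformly distributed. In experiment $h\ge0$, the observation has density $e^{XhS}/M(h)$ with respect to the base law. The oracle's posterior mean of $X$ is then $\tanh(hS)$. Code a belief $a$ by $b=2a-1\in[-1,1]$. Four times the regret of a rule $b$ is
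$$\rho(b,h)=\mathbb E\big[\cosh(hS)\,(\tanh(hS)-b(S))^2\big]/M(h).$$
Put $V(H)=\frac14\inf_b\sup_{0\le h\le H}\rho(b,h)$. Let $V$ be the same quantity with $h$ ranging over $[0,\infty)$.

For $n$ i.i.d. signals with base law $Y$, take $S=Y_1+\dots+Y_n$. This statistic is sufficient, so by Jensen's inequality nothing is lost by using rules that depend only on it.

The choice $Y=\pm1$ gives $V_n$, with $p=(1+\tanh h)/2$. Omitting $p=1$ does not affect the supremum, by continuity. A standard normal $S$ gives $V_\infty$.

### 2.2. Two-point mixtures

Fix $h,\lambda>0$, and write $x=hS$, $C=\cosh x$ and $M=M(h)$. Let $\sigma$ put weight $w=M/(\lambda+M)$ on $h$ and the remaining weight on $0$. Then
$$(\lambda+M)\int\rho(b,\cdot)\,d\sigma=\mathbb E\big[\lambda b^2+C(\tanh x-b)^2\big].$$
The integrand is minimised by
$$b_\lambda(x)=\frac{\sinh x}{C+\lambda}.$$
So the mixture $\sigma$ guarantees
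$$B(h,\lambda)=\frac{N}{\lambda+M},\qquad N=\lambda-\mathbb E\,g_\lambda(x),\qquad g_\lambda(x)=\frac1C+\frac{\lambda^2-1}{C+\lambda}.\tag{1}$$

Set
$$P=\mathbb E\,b_\lambda^2,\qquad Q=\mathbb E\,C(\tanh x-b_\lambda)^2=\lambda^2\,\mathbb E[b_\lambda^2/C].$$
Then $N=\lambda P+Q$, $\partial_\lambda N=P$ and $\partial_\lambda B=(P-B)/(\lambda+M)$. Consequently
$$\partial_\lambda B=0\quad\Longrightarrow\quad P=B=Q/M,\qquad\lambda^2\ge M\ge1,\qquad\partial_\lambda^2B<0.\tag{2}$$
Also $0<B\le\frac14$, because the rule $\frac12\operatorname{sign}S$ has $\rho\le\frac14$ for all $h$.

### 2.3. Known values

By [1, Proposition 1 and Theorem 1(i)], evaluated in [2, Corollary 3.2], $V_1=1/16$ and $V_2=(3-2\sqrt2)/4$. By [2, Theorem 4.1], with errors below $10^{-6}$,
$$(V_3,\dots,V_8)=(0.039157,\ 0.036580,\ 0.036399,\ 0.035571,\ 0.035382,\ 0.035027).\tag{3}$$

## 3. The value in a symmetric exponential family

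**Theorem 3.1 (the value).** *Let $S$ be as in Section 2.1.*

(a) *For $0<H<\infty$, the function $B$ attains its maximum on $(0,H]\times(0,\infty)$, and $V(H)=\frac14\max B$. At a maximiser, $(b_\lambda,\sigma)$ is a saddle point, and Nature's only best replies to $b_\lambda$ are $0$ and $h$.*

(b) *$V=\frac14\sup_{h,\lambda>0}B(h,\lambda)$.*

(c) *Any stationary point of $B$ is its unique global maximiser, and the Hessian there is negative definite.*

The proof uses an inequality in which the law of $S$ does not appear. Fix $\lambda\ge1$ and $v=s^2$ with $0<s\le\frac12$. The function $b_\lambda$ increases from $0$ to $1$ on $[0,\infty)$. Define $x_0$ by $b_\lambda(x_0)=1-s$, and put
$$\Phi_x(y)=\cosh y\,\big((\tanh y-b_\lambda(x))^2-v\big).$$

**Lemma 3.2 (third-order inequality).** *There is $\theta_1>0$ with the following property. For all $x,\theta>0$, with $r=x/x_0$ and derivatives taken at $y=\theta r$,*
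$$\Phi_x''-r\Phi_x'''>0\ \text{ if }\theta\le\theta_1,\qquad\Phi_x'-r^2\Phi_x'''>0\ \text{ if }\theta\ge\theta_1 .$$

*Proof.* We use the notation
$$b=b_\lambda(x),\quad\varepsilon=1-b,\quad A=\tfrac12(\varepsilon^2-s^2),$$
$$T=\tanh y,\quad\delta=1-T,\quad q=1-T^2,\quad u=T-b,\quad z=e^{-2y}.$$
Note that $A$ has the sign of $1-r$, and that $\delta=z(1+T)$.

*Preparations.* We have
$$\frac{d}{dx}\operatorname{artanh}b_\lambda(x)=\frac12-\frac{\lambda^2-1}{2(1+\lambda^2+2\lambda\cosh x)},$$
which is nondecreasing for $x\ge0$. So $\psi(r)=\operatorname{artanh}b_\lambda(rx_0)$ is convex, with $\psi(0)=0$. Put
$$\psi_0=\psi(1)\ge\operatorname{artanh}\tfrac12>0.549,\qquad k=2\psi(\tfrac12)\le\psi_0,\qquad\theta_1=\max(\tfrac65,\ k+\tfrac12).$$
Then $\theta_1\le\psi_0+0.651$. By convexity, $\psi(r)\le kr$ for $r\le\frac12$, $\psi(r)\ge kr$ for $r\ge\frac12$, and $\psi(r)\ge\psi_0r$ for $r\ge1$.

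With $q_1=\operatorname{sech}^2(\theta_1/2)$, we claim that
$$\theta_1v<q_1^2,\qquad\text{that is,}\qquad\theta_1s^2(1+\cosh\theta_1)^2<4.\tag{4}$$
If $\theta_1=\frac65$, the last product is below $2.4$. Otherwise $s\le1-\tanh(\theta_1-\frac12)$. The function $\theta(1-\tanh(\theta-\frac12))^2(1+\cosh\theta)^2$ is below $2.4$ at $\theta=\frac65$. Beyond that point its logarithmic derivative is at most $1/\theta-2<0$. This proves (4).

The logarithmic derivative of $1-\tanh$ is $-(1+\tanh)$, which lies in $(-2,0)$. Hence for $r\ge1$ we have $\varepsilon\le1-\tanh(\psi_0r)\le se^{-0.82(r-1)}$. It follows that
$$|A|\ge\tfrac14s^2(1-r^{-2})\quad(r\ge1),\qquad|A|\ge0.24\,s^2\quad(r\ge1.4).\tag{5}$$

Finally, $\Phi_x=Ae^y+(A+2b)e^{-y}-\operatorname{sech}y$, and $\Phi_x''=\Phi_x+2\operatorname{sech}^3y$.

*First inequality ($\theta\le\theta_1$).* Let $I=e^y(\Phi_x''-r\Phi_x''')$. Differentiation gives two expressions:
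$$\frac{I}{e^y\cosh y}=(1-rT)(u^2-v)-2ruq+(2+6rT)q^2,\tag{6}$$
$$I=\frac{A(1-r)}z+p_2+rp_3-(1+r)(2\varepsilon-A).\tag{7}$$
Here
$$p_2=2-(1+T)(2T^2-1)=\delta(3+4T+2T^2),$$
$$p_3=2+T(1+T)(5-6T^2)=\delta(2+7T+12T^2+6T^3).$$
The first term of (7) is nonnegative, and $p_3\ge p_2$ when $T\ge\frac12$.

1. *Suppose $r\le\frac12$.* Then $q\ge q_1$. Also $(1-rT)u^2-2ruq\ge-r^2q^2/(1-rT)\ge-q^2/2$. So (6) is at least $\frac32q^2-v$, which is positive by (4).

2. *Suppose $\frac12\le r\le1$ and $\theta\le\frac65$.* Then $T<0.834$, so $p_2>1.28$ and $p_3\ge2$. Since $A\ge0$ and $z\le1$, (7) gives $I\ge2A-2\varepsilon+p_2=b^2-1-v+p_2>0$.

3. *Suppose $\frac12\le r\le1$ and $\theta>\frac65$.* Then $\theta\le k+\frac12$, so $\psi(r)\ge y-\frac12$ and $\varepsilon<2.72\,\delta$. Since $T\ge\tanh0.6>0.537$, we have $p_3\ge p_2>5.7\,\delta>2\varepsilon$. As $A\ge0$, (7) is positive.

4. *Suppose $r>1$ and $T\le0.9$.* For every $r>1$ we have $2\varepsilon-A\le2s\le1$, because $2\varepsilon-A$ increases with $\varepsilon\le s$. Here $p_2>0.8$ and $p_3\ge2$, so $I>0.8+2r-(1+r)>0$.

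In the two remaining cases $r>1$ and $T>0.9$. Then
$$\frac{p_2+rp_3}{1+r}\ge\frac{p_2+p_3}2>15.3\,\delta>29z.$$

5. *Suppose also $r\le1.4$.* Then $y-\psi_0r<0.912$, so $\varepsilon\le1-\tanh(\psi_0r)<6.2\,\delta$. On the other hand,
$$1-\tanh(\psi_0r)\ge se^{-0.8\psi_0}=s\Big(\frac s{2-s}\Big)^{2/5}\ge1.28\,s^2 .$$
Thus $|A|\le s^2/2<2.5\,\delta$, and $2\varepsilon-A<14.9\,\delta$. Hence $I>0$.

6. *Suppose instead $r\ge1.4$.* By (5) and the arithmetic–geometric mean inequality,
$$\frac I{1+r}\ge\frac{0.04\,s^2}z+29z-2s\ge2s(\sqrt{1.16}-1)>0.$$

*Second inequality ($\theta\ge\theta_1$).* Put $J=e^y\Phi_x'=A(1/z-1)+T(1+T)-2b$. Then
$$e^y(\Phi_x'-r^2\Phi_x''')=(1-r^2)J+6r^2T(1+T)q.\tag{8}$$

1. *Suppose $r\le\frac12$.* It suffices to show $J>0$. Since $A\ge0$, $J$ increases with $y$, so we may take $y=\theta_1r$. Then $\psi(r)\le y-r/2$, and concavity of $\tanh$ gives $u\ge rq/2$. Therefore, by (4),
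$$\Phi_x'/\cosh y=T(u^2-v)+2uq\ge r(q_1^2-\theta_1v)>0.$$

2. *Suppose $\frac12\le r\le1$.* Then $J>T(1+T)-2=-\delta(2+T)$, and $0\le1-r^2\le3r^2$. So (8) is at least $3r^2\delta(2T^3+4T^2+T-2)$. This is positive because $T>0.537$.

3. *Suppose $r>1$.* Then $z<0.1$. Put $\zeta=1-r^{-2}$. By (5),
$$\zeta J\le2s\zeta-\frac{(s\zeta)^2(1-z)}{4z}\le\frac{4z}{1-z}<5z .$$
Since $6T(1+T)q=48z(1-z)/(1+z)^4>29z$, (8) is positive. ∎

*Proof of Theorem 3.1.* We have $B\le\min(w,1-w,\mathbb E\tanh^2x)$. So $B$ attains its maximum over $0<h\le H$.

Let $(h,\lambda)$ be such a maximiser, or any stationary point. Put $v=B(h,\lambda)$, and fix the rule $b=b_\lambda(hS)$. By (2), $\rho(b,0)=\rho(b,h)=v$, and Lemma 3.2 applies. In the coordinates $(w,h)$,
$$B(w',h')\le v+w'\big(\rho(b,h')-v\big),\tag{9}$$
with equality at $(w,h)$. Hence $\partial_h\rho(b,h)\ge0$, with equality at a stationary point.

Define
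$$F(t)=M(th)\big(\rho(b,th)-v\big)=\mathbb E\,\Phi_{|x|}(t|x|),\qquad G=x_0F'-F''.$$
Then $F(0)=F(1)=0$ and $F'(1)\ge0$. With $r=|x|/x_0$,
$$G'=x_0\,\mathbb E\big[x^2(\Phi''-r\Phi''')\big],\qquad G'+x_0G=x_0^2\,\mathbb E\big[|x|(\Phi'-r^2\Phi''')\big].$$
By the lemma with $\theta=tx_0$, one of these is positive at each $t>0$. So $G'>0$ at every positive zero of $G$. Thus $G$ has at most one positive zero, where it passes from negative to positive.

The derivative of $e^{-x_0t}F'(t)$ is $-e^{-x_0t}G(t)$. This function is therefore strictly monotone, or strictly increasing and then strictly decreasing. By Rolle's theorem it vanishes at some $t_1\in(0,1)$, and it is nonnegative at $1$. Hence $F'<0$ on $(0,t_1)$ and $F'>0$ on $(t_1,1)$. So $F<0$ on $(0,1)$.

If $F'(1)=0$, the same shape gives $F'<0$ on $(1,\infty)$. It also places the zero of $G$ in $(t_1,1)$, so that $F''(1)=-G(1)<0$.

A maximiser with $h<H$ is stationary. In all cases, then, $\rho(b,\cdot)<v$ on $[0,H]\setminus\{0,h\}$. Since $b$ is a best reply to $\sigma$, this proves (a).

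For (c), (9) gives $B(w',h')<v$ whenever $h'\ne h$. For $h'=h$, (2) shows that $B$ has only one critical point in $\lambda$. By (9) and $F''(1)<0$, the Hessian is negative in every direction that changes $h$. By (2), it is negative in the remaining direction.

For (b), clearly $V\ge V(H)$. As $H\to\infty$, the optimal rules have a weak cluster point $b$ in $L^2$, with $|b|\le1$. Each $\rho(\cdot,h)$ is convex and continuous on such rules, hence weakly lower semicontinuous. So $\rho(b,h)\le4\lim_HV(H)$ for every $h$. ∎

## 4. Where the optimum lies for binary signals

In this section and the next, signals are binary, and $n=\infty$ denotes the Gaussian game. We replace $h$ by the coordinate $m=\log M$. Thus $m=n\log\cosh h$ for finite $n$, while $x\sim\mathcal N(0,2m)$ for $n=\infty$. The characteristic function of $x$ is
$$\varphi_n(t)=\cos^n(ht),\qquad\varphi_\infty(t)=e^{-mt^2}.$$

### 4.1. A Fourier formula

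Write $\lambda=\cosh\alpha$. The standard cosine transforms of $1/\cosh x$ and $1/(\cosh x+\cosh\alpha)$ [4, §3.98] give
$$g_\lambda(x)=\int_{\mathbb R}\kappa_\lambda(t)\cos(tx)\,dt,\qquad\kappa_\lambda(t)=\frac{\sinh(\pi t/2)+\sinh\alpha\,\sin\alpha t}{\sinh\pi t}.$$
Therefore
$$N_n(m,\lambda)=\lambda-\int_{\mathbb R}\varphi_n\kappa_\lambda,\qquad\int_{\mathbb R}t^2\kappa_\lambda=-g_\lambda''(0)=\frac{2\lambda}{\lambda+1}.\tag{10}$$

**Lemma 4.1 (the kernel).** *For $3\le\lambda\le5.85$ we have $\kappa_\lambda>0$ on $\mathbb R$, and $\kappa_\lambda(t)\ge2.08\,e^{-1.95t^2}$ for $|t|\le1$.*

*Proof.* Here $\alpha<2.453$ and $\sinh\alpha<5.764$. Positivity is clear for $0\le t\le\pi/\alpha$ and for $t>2\alpha/\pi$. For any other $t>0$ we have $0<\alpha t-\pi<0.69$. Then
$$\sinh\alpha\,|\sin\alpha t|<5.764\sin0.69<3.67<\sinh(\pi^2/2\alpha)<\sinh(\pi t/2).$$

For $0<t\le1$, the function $\sinh\alpha\sin\alpha t$ is log-concave in $\alpha$, so its minimum is at an endpoint. The ratio of its values at $\lambda=5.85$ and $\lambda=3$ decreases in $t$, and it exceeds $1$ at $t=1$. Hence $\kappa_\lambda\ge\kappa_3$ on $[0,1]$.

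At $\lambda=3$, put $a=\alpha^2/\pi^2<0.32$. For $0\le u\le1$ we have $(1-au)/(1+u)\ge e^{-(1+a)u}$, since $u-\log(1+u)\ge u^2/6$ and $au+\log(1-au)\ge-0.08u^2$. The product formulas for $\sin$ and $\sinh$ now give
$$\kappa_3(t)\ge\tfrac12e^{-\pi^2t^2/8}+\frac{\alpha\sinh\alpha}{\pi}e^{-(\alpha^2+\pi^2)t^2/6}\ge0.5\,e^{-1.234t^2}+1.587\,e^{-2.163t^2}.$$
Jensen's inequality finishes the proof. ∎

For real $\nu\ge8$ and $0<m\le1.6$, put $\ell=m/\nu$ and define $h$ by $\log\cosh h=\ell$. The *central lobe* $\tilde\varphi_\nu(t)$ is $\cos^\nu(ht)$ for $|ht|<\pi/2$, and zero otherwise. It tends to $\varphi_\infty(t)$ as $\nu\to\infty$.

**Lemma 4.2 (the central lobe grows).** *We have $h^2\ge2\ell+\frac23\ell^2$. The number $\beta=-\nu\,\partial_\nu\log h$ lies in $[\frac12,0.541]$. For $|ht|<\pi/2$,*
$$\partial_\nu\log\tilde\varphi_\nu\ge\frac{m^2(t^2+t^4)}{3\nu^2},\qquad\text{and if }\nu\ge9,\quad\partial_\nu\tilde\varphi_\nu\le\frac{0.4\,m^2(t^2+t^4)}{\nu^2}e^{-7mt^2/9}.$$

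*Proof.* Let $\Lambda(\ell)=h^2$. Then $\Lambda'=2h\coth h$, and
$$\Lambda''=\frac{4\cosh h}{\sinh^3h}\int_0^h\sinh^2y\,dy\in\big[\tfrac43,\ \tfrac43\cosh h\big].$$
Also $(\beta-\frac12)h^2=\frac12(\ell\Lambda'-\Lambda)$. Integration gives
$$2\ell+\tfrac23\ell^2\le h^2\le2\ell+\tfrac23\ell^2\cosh h,\qquad\tfrac13\ell^2\le(\beta-\tfrac12)h^2\le\tfrac13\ell^2\cosh h.$$
The range of $\beta$ follows, since $\ell\le0.2$.

With $u=h|t|$,
$$\partial_\nu\log\tilde\varphi_\nu=(\beta-\tfrac12)u\tan u+\omega(u),\qquad\omega(u)=\tfrac12u\tan u+\log\cos u .$$
We have $u^3/3\le\omega'(u)\le u^3/(3\cos^2u)$, so $u^4/12\le\omega(u)\le u^4/(12\cos^2u)$. The lower bound follows.

For $\nu\ge9$, both $(\beta-\frac12)h^2$ and $h^4/12$ are at most $0.4\,\ell^2$. The upper bound now follows from $\tan u\le u/\cos^2u$ and $\cos^{\nu-2}u\le e^{-(\nu-2)u^2/2}\le e^{-7mt^2/9}$. ∎

### 4.2. Localisation

**Proposition 4.3.** *For $9\le n\le\infty$, the function $B_n$ has a stationary point with*
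$$1.05<m<1.6,\qquad3<\lambda<5.85,\qquad B_n>0.1325 .$$
*Moreover $V_9>0.0343$.*

*Proof.* Let $W=\partial_mN$, and let a dot denote $\partial_\lambda$. Put $\tau=nh\tanh h$, with $\tau=2m$ for $n=\infty$. Then $\tau\le2m$ and $\partial_m\mathbb Ef(x)=\mathbb E[xf'(x)]/\tau$.

*Step 1: quadrature.* Put
$$\mathcal T[k]=\tfrac12k(0)+\sum_{j\ge1}k(j/2)\,\varphi_n(j/2).$$
Poisson summation gives $\mathcal T[\kappa_\lambda]=\sum_{l\in\mathbb Z}\mathbb E\,g_\lambda(x+4\pi l)$, and likewise for $\dot\kappa_\lambda$ and $\dot g_\lambda$. We have
$$0\le g\le\lambda^2/C,\qquad|g'|\le g,\qquad0\le\dot g=1-b_\lambda^2\le2\lambda/C,\qquad\lambda\dot g-g=C(\tanh x-b_\lambda)^2 .$$
Also $\sum_{l\ne0}\operatorname{sech}(x+4\pi l)\le\eta\cosh x$, where $\eta=1.4\cdot10^{-5}$. Therefore
$$N\ge\lambda-\mathcal T[\kappa],\qquad Q\le\mathcal T[\lambda\dot\kappa-\kappa],\qquad P\le1-\mathcal T[\dot\kappa]+2\eta\lambda M.\tag{11}$$
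Put $D=-\partial_m\varphi_n$. Differentiating the Poisson identity in $m$, and using $|x|\cosh x\le x\sinh x+1$, gives for $\tau\ge1$
$$W\le\sum_{j\ge1}\kappa(j/2)D(j/2)+\eta\lambda^2(M+1).\tag{12}$$

*Step 2: the terms.* Take $\frac76\le m\le1.6$, so that $h<0.6142$. The nodes $t\le\frac52$ lie in the central lobe. There, by Lemma 4.2, $\varphi_n(t)$ lies between $e^{-mt^2}$ and the value of $\varphi_9(t)$ at $m=1.6$. The nodes $t=3,\frac72$ either lie in the central lobe or satisfy $|\cos ht|<0.548$. Hence $|\varphi_n|\le0.01$ at all nodes with $2\le t\le\frac72$.

For $t\ge2$, the kernels $\kappa_4$, $\kappa_{5.85}$ and $3\dot\kappa_3-\kappa_3$ are bounded in modulus by $e^{-\pi t/2}+7te^{-\pi t}$. Also $|\dot\kappa_{5.85}|\le(1.02+t)/\sinh\pi t$. We use $|\varphi_n|\le1$ for $t\ge4$. The nodes $t\ge2$ then contribute, in modulus, less than $0.005$ to $\mathcal T$ for the first three kernels, and less than $0.0002$ for the last.

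For finite $n$, $D=t\sin(ht)\cos^{n-1}(ht)/\tanh h$. At $m=1.6$ we have
$$h/\tanh h<1.123,\qquad(n-\tfrac23)h^2/2>1.569,\qquad(n-1)\tanh^2h>2.39,$$
where the second inequality uses Lemma 4.2. From $\sin u\le ue^{-u^2/6}$ and $\cos u\le e^{-u^2/2}$ on $[0,\pi/2]$, we obtain three bounds:

- In the central lobe, $0\le D\le\bar D(t):=1.123\,t^2e^{-1.569t^2}$.
- Outside it, for $t\le\frac72$, $|D|\le1.123\,t^2(0.548)^8<0.113$.
- For all $t\ge0$, $|D|\le t/\sqrt{2.39\,e}\le0.4\,t$.

For $n=\infty$, $D=t^2e^{-1.6t^2}$ satisfies the same bounds. So the nodes $t\ge2$ contribute less than $0.009$ to (12) at $(m,\lambda)=(1.6,5.85)$.

The remaining terms, to four decimals, are as follows.

| $t$ | $0$ | $1/2$ | $1$ | $3/2$ |
|---|---|---|---|---|
| $\kappa_4$ | 3.0438 | 1.8218 | 0.4947 | 0.0972 |
| $\kappa_{5.85}$ | 4.9991 | 2.7348 | 0.5167 | 0.0410 |
| $\dot\kappa_{5.85}$ | 1.1105 | 0.4885 | −0.0109 | −0.0325 |
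| $3\dot\kappa_3-\kappa_3$ | 0.6533 | 0.1557 | −0.2188 | −0.1620 |
| $e^{-1.28t^2}$ | 1 | 0.7261 | 0.2780 | 0.0561 |
| $e^{-1.6t^2}$ | 1 | 0.6703 | 0.2019 | 0.0273 |
| $\varphi_9$ at $m=1.6$ | 1 | 0.6498 | 0.1627 | 0.0108 |
| $\bar D$ | 0 | 0.1897 | 0.2339 | 0.0740 |

Insert these in (11) and (12), choosing the bound on $\varphi_n$ according to the sign of each kernel value. For all $9\le n\le\infty$ this gives
$$N(1.28,4)>1.007,\qquad\text{hence}\quad B(1.28,4)>0.1325,\tag{13}$$
$$P(1.6,5.85)<0.132,\qquad W(1.6,5.85)<0.655<0.1325\,e^{1.6},\tag{14}$$
$$Q(m,3)<0.413<0.1325\,e^{7/6}\qquad(\tfrac76\le m\le1.6).\tag{15}$$
Likewise $N_9(1.6,5.85)>1.483$, which gives $V_9>0.0343$.

*Step 3: an interior maximum.* Maximise $B_n$ over $(0,1.6]\times(0,5.85]$. The maximum $v$ exceeds $0.1325$ by (13).

The function $P$ increases with $m$. Since $\partial_\lambda W=\partial_mP$, the function $W$ increases with $\lambda$. At the maximiser,
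$$\partial_\lambda B=\frac{P-v}{\lambda+M},\qquad\partial_mB=\frac{W-vM}{\lambda+M}.$$
By (14), the first would be negative on the edge $\lambda=5.85$, and the second would be negative on the edge $m=1.6$. So the maximiser is interior, and $W=vM=Q$ there.

*Step 4: the lower limits.* Direct differentiation gives
$$\tau W=\lambda^2\,\mathbb E\frac{x\tanh x\,(C+1/C+2/\lambda)}{(C+\lambda)^2},\qquad Q=\lambda^2\,\mathbb E\frac{\sinh x\tanh x}{(C+\lambda)^2}.$$
Thus $\tau$ is a weighted average of $x(C+1/C+2/\lambda)/\sinh x$.

For $(\lambda,\tau_0)=(6,2.1)$ and $(3,\frac73)$, the Taylor series of $x(C^2+1+2C/\lambda)-\tau_0C\sinh x$ begin, respectively, with
$$x\big(\tfrac7{30}-\tfrac7{30}x^2+\tfrac{121}{1800}x^4\big),\qquad x\big(\tfrac13-\tfrac29x^2+\tfrac1{20}x^4\big).$$
Both quadratics in $x^2$ have negative discriminant, and all later coefficients are positive. Hence $\tau>2.1$, and so $m>1.05$.

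If $\lambda\le3$, the second series gives $m>\frac76$. Since $Q$ increases with $\lambda$, (15) would then give $Q<vM$. This is a contradiction, so $\lambda>3$. ∎

## 5. Brackets and strict decrease for every $n$

Let $\mathcal R=[1.05,1.6]\times[3,5.85]$. The part of (10) outside the central lobe is
$$\mathcal E_n=\int_{\mathbb R}(\varphi_n-\tilde\varphi_n)\kappa_\lambda,\qquad\mathcal E_\infty=0.$$

**Lemma 5.1 (the parity term).** *On $\mathcal R$, for $n\ge8$, we have $|\mathcal E_n|\le0.42\,m^2/n^3$.*

*Proof.* Here $h<0.654$, and $\gamma^2:=nh^2\ge2m\ge2.1$. For $t\ge\pi/2h>2.4$ we have $0<\kappa_\lambda\le e^{-\pi t/2}+11.6\,e^{-\pi t}$. On each lobe, bound $\cos^nu$ by $e^{-nu^2/2}$, where $u$ is the distance of $ht$ from the nearest multiple of $\pi$. Summing over the lobes gives
$$|\mathcal E_n|\le f_{\pi/2}+11.6f_\pi,\qquad f_c=\frac{2\sqrt{2\pi}}{\gamma}\,\frac{e^{c^2/2\gamma^2}}{e^{c\pi/h}-1}.$$

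Let $c\in\{\pi/2,\pi\}$. At fixed $n$,
$$h\,\partial_h\log(f_c/m^2)\ge c\pi/h-5-c^2/\gamma^2>0.$$
So it suffices to take $m=1.6$. At this value of $m$, Lemma 4.2 gives
$$n\,\partial_n\log(n^3f_c)\le3+0.041(1+c^2/\gamma^2)-c\pi/2h<0.$$
So it suffices to take $n=8$. There $h=0.65373\ldots$ and $f_{\pi/2}+11.6f_\pi<2.09\cdot10^{-3}$, whereas $0.42\cdot1.6^2/8^3=2.1\cdot10^{-3}$. ∎

**Theorem 5.2 (brackets and strict decrease).** *For binary signals and every $n\ge1$,*
$$\frac{10^{-4}}{n^2}\le V_n-V_{n+1}\le\frac{0.06}{n^2},\qquad\frac{0.003}n\le V_n-V_\infty\le\frac{0.05}n .$$
*Moreover $0.0331<V_\infty<0.0347$.*

*Proof.* Let $8\le n<n'\le\infty$ and $(m,\lambda)\in\mathcal R$. By (10),
$$N_n-N_{n'}=\int_n^{n'}\!\int_{\mathbb R}\kappa_\lambda\,\partial_\nu\tilde\varphi_\nu\,dt\,d\nu+\mathcal E_{n'}-\mathcal E_n.\tag{16}$$
Elementary monotonicity in $m$ and $\lambda$ shows that, on $\mathcal R$,
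$$0.126<\frac{m^2}{\lambda+M}<0.322,\qquad\frac{\lambda m^2}{(\lambda+1)(\lambda+M)}<0.2415.\tag{17}$$

*Lower bounds.* The integrand in (16) is nonnegative by Lemmas 4.1 and 4.2. For $|t|\le1$,
$$\tilde\varphi_\nu(t)\ge\cos^8(0.6538\,t)\ge e^{-1.85t^2}.$$
Integration by parts and $\operatorname{erf}\sqrt{3.8}>0.9941$ give
$$\int_{-1}^1(t^2+t^4)e^{-3.8t^2}dt>0.1517 .$$
So the inner integral in (16) is at least $2.08\cdot0.1517\,m^2/(3\nu^2)>0.105\,m^2/\nu^2$.

Take $(m,\lambda)$ to be the stationary point of $B_{n'}$ given by Proposition 4.3. By Theorem 3.1, $4V_{n'}=B_{n'}(m,\lambda)$, while $4V_n\ge B_n(m,\lambda)$. The two denominators $\lambda+e^m$ agree. Hence
$$4(V_n-V_{n'})\ge\frac{m^2}{\lambda+M}\Big[0.105\Big(\frac1n-\frac1{n'}\Big)-0.42\Big(\frac1{n^3}+\frac1{n'^3}\Big)\Big].$$

For $n'=n+1$, use
$$n(n+1)\big(n^{-3}+(n+1)^{-3}\big)\le\tfrac9{64}+\tfrac8{81}<0.2394 .$$
The bracket is then at least $0.0044/(n(n+1))$. For $n'=\infty$, it is at least $0.098/n$. With (17), both lower bounds follow for $n\ge8$.

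*Upper bounds.* Let $n\ge9$. For $m\ge1.05$ we have $(1+t^2)e^{-7mt^2/9}<1.02$. By Lemma 4.2 and (10), the inner integral in (16) is at most
$$\frac{0.816\,\lambda m^2}{(\lambda+1)\nu^2}.$$
Now take the stationary point of $B_n$. Using (17), we obtain
$$V_n-V_{n'}\le0.0493\Big(\frac1n-\frac1{n'}\Big)+0.034\Big(\frac1{n^3}+\frac1{n'^3}\Big).$$
This gives both upper bounds for $n\ge9$.

*Small $n$.* Proposition 4.3 gives $V_\infty>0.0331$ and $V_9>0.0343$. The lower bound at $n=8$, together with (3), gives $V_\infty<0.03466$. All the remaining inequalities, for $n\le8$, follow by inserting these three bounds and the values in Section 2.3. ∎

## 6. The expansion, and when more data raises the regret

Let $(m_\infty,\lambda_\infty)$ be the stationary point of the Gaussian game. Put
$$c_*=\frac{m_\infty^2}{24(\lambda_\infty+e^{m_\infty})}\int_{\mathbb R}(t^2+t^4)\,e^{-m_\infty t^2}\kappa_{\lambda_\infty}(t)\,dt .$$
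By Proposition 4.3 and Lemma 4.1, $c_*>0$.

**Theorem 6.1 (expansion to all orders).** *Let $Y$ be symmetric, with $\mathbb EY^2=1$ and an everywhere finite moment generating function. Put $k_4=\mathbb EY^4-3$. Let $V_n^Y$ be the value for $n$ i.i.d. signals with base law $Y$. There are constants $c_j$, with $c_1=-k_4c_*$, such that for every $J\ge1$,*
$$V_n^Y=V_\infty+\sum_{1\le j<J}c_jn^{-j}+O(n^{-J}).$$
*In particular,*
$$V_n^Y-V_{n+1}^Y=-k_4c_*\,n^{-2}+O(n^{-3}).$$
*For all large $n$, Nature has an optimal mixture on two points $\{0,h_n\}$, and $h_{n+1}<h_n$.*

*Proof.* We again use the coordinate $m=\log M$. Let $U$ be a small closed disc centred at $(m_\infty,\lambda_\infty)$, and put $\xi=1/n$.

The equation $\log\mathbb E\cosh(hY)=m\xi$ defines $h^2$ as an analytic function near $\xi=0$:
$$h^2=2m\xi-\tfrac13k_4m^2\xi^2+O(\xi^3).$$
Consider
$$L(\xi)=\xi^{-1}\log\mathbb E\cos(thY)+mt^2 .$$
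For a suitable constant $c>0$, this function is analytic on the complex disc $|\xi|\le c(1+t^2)^{-2}$. It is bounded there uniformly in real $t$ and in $U$. We have $L(0)=0$ and $L'(0)=k_4m^2(t^2+t^4)/6$.

Apply Cauchy's estimates to $e^L$. The characteristic function of $x=hS$ then satisfies
$$\varphi_n(t)=e^{-mt^2}\sum_{j<J}d_j(t,m)\,n^{-j}+O\big(n^{-J}(1+t^2)^{2J}\big),\tag{18}$$
where the $d_j$ are polynomials with $d_0=1$, $d_1=L'(0)$ and $d_j=O((1+t^2)^{2j})$. Cauchy's estimates give (18) when $1/n$ is at most half the radius of the disc. For all other $t$, (18) holds because $|\varphi_n|\le1$ and the error term dominates every other term.

The first formula in (10) holds for any base law, and $\kappa_\lambda$ decays exponentially. So, uniformly on $U$,
$$B_n=\sum_{j<J}n^{-j}B^{(j)}+O(n^{-J}).$$
The $B^{(j)}$ are smooth, $B^{(0)}=B_\infty$, and $B^{(1)}(m_\infty,\lambda_\infty)=-4k_4c_*$.

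By Theorem 3.1(c), $B_\infty$ has a unique maximum, with negative definite Hessian, at the centre of $U$. For large $n$, the maximum of $B_n$ on $U$ is therefore attained at an interior point $(m_n,\lambda_n)$. This point is stationary. By Theorem 3.1, the maximum equals $4V_n^Y$, and the corresponding two-point mixture is optimal.

By the implicit function theorem, for small $|\xi|$ the function $\sum_{j<J}\xi^jB^{(j)}$ has a unique maximiser on $U$, which depends smoothly on $\xi$. Its maximum value is smooth in $\xi$. For $J\ge2$, that value has derivative $B^{(1)}(m_\infty,\lambda_\infty)$ at $0$. At $\xi=1/n$, it differs from $4V_n^Y$ by $O(n^{-J})$. Taylor's theorem gives the expansion, and $J=3$ gives the formula for the differences.

Finally, strong concavity near the centre of $U$ shows that the two maximisers differ by $O(n^{-J/2})$. With $J=3$, for some constant $m'$,
$$\log\mathbb E\cosh(h_nY)=\frac{m_n}n=\frac{m_\infty}n+\frac{m'}{n^2}+O(n^{-5/2}).$$
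This is strictly decreasing for large $n$, and hence so is $h_n$. ∎

Binary signals have $k_4=-2$, so $V_n=V_\infty+2c_*/n+O(n^{-2})$. Their parity oscillation does not enter any term of the expansion.

**Corollary 6.2 (three-letter signals).** *Fix $0<a<\frac13$. Let $Y$ equal $0$ with probability $1-a$, and each of $\pm a^{-1/2}$ with probability $a/2$. Then $V_n^Y<V_{n+1}^Y<V_\infty$ for all large $n$.*

*Proof.* Here $k_4=1/a-3>0$. Apply Theorem 6.1. ∎

## 7. What is not claimed

*Sharp finite-sample constants.* The orders $n^{-1}$ and $n^{-2}$ in Theorem 5.2 are exact, but the constants are not optimised. For $3\le n\le8$, the brackets of [2] are far narrower. Numerically, $V_\infty\approx0.03333$ and $2c_*\approx0.0131$. These two figures are not certified and are not used in any proof.

*The informative atom.* Its decrease, which [1] also observes numerically, is proved here only for large $n$.

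*Other models.* The arguments require quadratic loss, the uniform prior and a symmetric base law. When $k_4=0$, Theorem 6.1 does not determine the direction of monotonicity.

## 8. Verification

The proofs have not been formalised. Their decimal constants come from evaluating the displayed elementary functions, a few geometric-type series, and one value of the error function. The only computer-certified input is (3), which is used in Theorem 5.2 for $n\le8$ and for the upper bound on $V_\infty$. Theorems 3.1 and 6.1, and the two-sided bounds of Theorem 5.2 for $n\ge9$, do not depend on it.
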